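# Online Caching and Forwarding in Undirected Networks with Arbitrary Admission Costs and Slightly Larger Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

A router that combines memory and flash must weigh the delay saved by a cached copy against the cost of writing it, and this cost varies widely between devices. Mutlu and Yeh analyzed this trade-off in a virtual plane, where objects can be cached without being fetched. We give a guarantee in the data plane.

Consider an undirected network with $n$ nodes and tiers, read-only objects of unequal sizes, fixed positive transfer prices and arbitrary admission costs. We give a centralized randomized online policy whose expected cost on every fixed request sequence is $O(\epsilon^{-1}\log^2 n\,\log^4(n\Delta))$ times the offline optimum, where $\Delta$ is the spread of the transfer prices. The policy enlarges each tier by a factor $1+\epsilon$, plus room for a number of objects that is $1/\epsilon$ times a logarithm of the system parameters. The ratio does not depend on the admission costs, capacities or catalog size. We show that a ratio of $\Omega(1/\epsilon)$ is unavoidable even at one node with two tiers, whereas classical paging has ratio $O(\log(1/\epsilon))$. Finally, we derive simultaneous bounds on expected link traffic, tier traffic and utilization penalty. We do not bound computation or control traffic.

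## 1 Introduction

In-network caches are increasingly built from several kinds of devices. DRAM is fast but scarce. Flash is plentiful, but it is slower and wears out as it is written. A network of such caches must decide where to keep each object, which copy should answer each request, and when a change in demand justifies another write.

Mutlu and Yeh [13] formulated this problem by giving each cache tier its own capacity, readout rate, admission cost and eviction cost. Their analysis concerns a virtual control plane with i.i.d. demand, in which a node can cache any object at once. Their data plane policy is evaluated by simulation. They leave open the treatment of unequal object sizes, of migrations that are independent of deliveries, and of readout bandwidth shared among objects.

Behind these issues is a basic question: can an online policy approach the best possible combination of delivery cost and utilization cost when every copy must actually be transported? Unequal admission costs are the main obstacle. Even at a single node, they lead to the weighted server problem, whose competitive ratio is exponential in the number of slots [2]. A known remedy multiplies every capacity by twice the number of distinct admission costs [9].

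In this paper we show that, for large tiers, a small fraction of spare capacity is enough on every undirected network. We also determine the worst-case dependence on that fraction, up to polylogarithmic factors. Throughout, objects are read-only, requests are served in order without postponement, and the request sequence does not depend on the policy's random choices. Our contributions are the following:

- A centralized online policy that stores whole objects and has competitive ratio $O(\epsilon^{-1}\log^2 n\,\log^4(n\Delta))$ under fixed positive transfer prices. Admission costs may depend arbitrarily on the tier and the object. Each tier needs $1+\epsilon$ times the offline capacity, plus an additive term that is negligible for large tiers (Theorem 1).
- A lower bound of $\Omega(1/\epsilon)$ for all randomized policies with $1+\epsilon$ times the offline capacity, on instances with two tiers. Heterogeneous tiers therefore make the dependence on spare capacity exponentially worse than in paging (Theorem 2).
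- A throughput and penalty guarantee. Suppose an offline policy meets the link rates, shared tier rates and a penalty budget in every epoch of a sufficiently large fixed length. Then an online policy with enlarged tiers meets all of them in expectation, up to a factor polylogarithmic over $\epsilon$ and a bounded burst (Theorem 3).

## 2 Related Work

Joint caching and forwarding has mostly been studied under stationary demand. The VIP framework [17] and its multi-tier extension [13] analyze virtual queues, and Ioannidis and Yeh [11] approximate the optimal caching gain. We compare instead with a policy that knows the entire request sequence and may change its placement at any time.

This comparison originates in paging. With $1+\epsilon$ times the offline capacity, the ratio is $O(1/\epsilon)$ for deterministic policies [16] and $O(\log(1/\epsilon))$ for randomized ones [18]. The closest network result is that of Awerbuch, Bartal and Fiat [1], who obtain a polylogarithmic ratio with polylogarithmically larger memories. Their algorithm is distributed and supports updates to objects, but their model has no device-dependent admission costs. Link congestion has been treated with finite memories on special topologies [12], and with unlimited memories on general networks [15].

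Slot-dependent admission costs at one node form the weighted server problem on a uniform metric [8]. Its randomized ratio is exponential in the number of slots [2, 5, 10]. With $\ell$ distinct costs, Gupta, Kumar and Panigrahi [9] achieve $O(\ell^2\log\ell)$ using $2\ell$ times the capacity. Our multiplicative capacity factor is $1+\epsilon$ for any number of distinct costs. Unlike theirs, our bounds have a logarithmic dependence on prices.

Bhattacharya et al. [4] maintain fractional solutions to changing packing and covering constraints with violation $1+\epsilon$. They also show that a nearly linear dependence on $1/\epsilon$ is necessary for general constraints. Their setting is close to a fractional, single-node version of ours.

We use two results as black boxes: the tree embedding of [7] and the task system algorithm of Coester and Lee [6]. Applying tree embeddings to distributed paging is due to Bartal [3], and enforcing capacity through rent follows Young [19]. Our main additions are a rent rule that counts each offline copy only once across all distance scales, and a rounding procedure in which a cheap change never causes an expensive write.

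## 3 System Model

We represent each cache tier as a separate vertex, joined to its node by a single edge. This gives a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ vertices. The set of tiers is $\mathcal J\subset\mathcal V$. Tier $j$ has capacity $L_j\ge1$, and $L=\sum_jL_j$. Each object $k$ in a finite catalog $\mathcal K$ has a size $z_k\in[1,Z]$ and a source node $\mathcal S(k)$.

Sending $k$ across edge $e$, in either direction, has *transfer price* $y^k_e>0$. On the edge of a tier, this price represents the speed of the device. Sending $k$ into tier $j$ is an *admission*, which costs an additional $w^k_j\ge0$. The weighted penalty of [13] corresponds to $w^k_j=\omega(c^a_j+c^e_j)$, so that each eviction is paid for in advance. We define

$$\Delta=\max_k\frac{\max_e y^k_e}{\min_e y^k_e},\qquad \Phi=\frac{p_{\max}}{y_{\min}},$$

where $y_{\min}$ is the smallest transfer price and $p_{\max}$ is the largest transfer price or admission cost.

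Tiers start empty. In step $t$, a node $v_t$ requests an object $k_t$. Requests made at the object's source are free, so we discard them. During a step, a vertex *has* an object if it is its source, stored it at the start of the step, or received it earlier in the step. Any vertex may send any object it has, and $k_t$ must reach $v_t$. At the end of the step, each tier keeps a subset of the objects it has, subject to its capacity. Nodes keep nothing else.

The model thus permits prefetching, multicast and proactive migration. We do not impose the cache exclusivity assumption of [13], so two tiers of one node may hold the same object.

Let $\mathrm{OPT}$ be the least total cost of serving the sequence with capacities $L_j$. An online policy is *$\alpha$-competitive* if its expected cost is at most $\alpha\,\mathrm{OPT}$ for every fixed sequence.

## 4 Control Plane

As in [13], we separate a virtual control plane from the data plane. Our control plane maintains one *virtual copy* of each object for each region of the network that does not contain its source. Requests draw a virtual copy into the tiers of its region, and rent drives it out of crowded tiers.

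### 4.1 Virtual Copy Dynamics

Let $h=1+\lceil\log_2(2n\Delta)\rceil$ and $\kappa=4h+1$. Fix an object and omit its index. Let $d$ be the shortest-path metric of its transfer prices. Put $D_0=\frac12\min_e y_e$, and call the numbers $D_s=\kappa^sD_0$, for $s\ge0$, *scales*.

An ultrametric is a metric satisfying $u(a,c)\le\max\{u(a,b),u(b,c)\}$. By [7], there is a random ultrametric that is always at least $d$ and whose expectation is $O(\log n)\,d$ on every pair. We cap its values at $2n\Delta D_0$, which exceeds the diameter of $d$, and round each nonzero value up to a scale. The result is an ultrametric $u\ge d$. We also round each $w_j$ up to a scale $\hat w_j$, so that $\hat w_j\le\kappa w_j+D_0$.

Fix an optimal offline policy. Let $\widehat{\mathrm{OPT}}$ be its cost when each object's transfers are priced by its $u$ and its admissions by its $\hat w$. Every admission includes a transfer, so

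$$\mathbb E\big[\widehat{\mathrm{OPT}}\big]\le O(h\log n)\,\mathrm{OPT}.\tag{1}$$

In Sections 4 and 5, we regard the ultrametrics as fixed.

For $s=0,\dots,h-1$, the *clusters of level $s$* are the classes of the equivalence relation $u(a,b)\le D_s$. Level 0 consists of singletons, and level $h-1$ consists of $\mathcal V$. Clusters at different levels are considered distinct, so the clusters form a tree. We write $D_X=D_s$ for a cluster $X$ of level $s$.

Each cluster $X$ that does not contain the source has a virtual copy. Its state is either a tier in $X$ or the state $o$, meaning absent. It starts at $o$. Moving between distinct states costs

$$d_X(i,j)=\max\{u(i,j),\hat w_i,\hat w_j\},\qquad d_X(o,j)=\max\{D_X,\hat w_j\}.$$

This is a maximum of two ultrametrics, and hence an ultrametric.

A virtual copy faces a *metrical task system*. Each task assigns nonnegative charges to the states. The copy may move, and then pays the charge of its new state. We write $\mathrm{Serv}$ and $\mathrm{Move}$ for its total charges and total movement cost.

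**Lemma 1.** *Let $\epsilon\in(0,1]$, $\eta>0$ and $\theta=\epsilon/(c\log_2 n)$, where $c\ge1$ is a universal constant. Consider an ultrametric with at most $n$ states, a start state $o$, and tasks that each charge one state. There is a randomized online algorithm that moves only when its own state is charged and satisfies*

$$\mathbb E[\mathrm{Serv}+\theta\,\mathrm{Move}]\le(1+\epsilon)(\mathrm{Serv}^*+2\,\mathrm{Move}^*)+\eta$$

*for every task sequence and every comparison trajectory starting at $o$. Starred quantities are the costs of that trajectory.*

*Proof.* See Appendix A. ∎

### 4.2 Joint Placement Algorithm

Each virtual copy runs the algorithm of Lemma 1, with $\eta$ equal to $y_{\min}$ divided by the total number of virtual copies. Let $x^{k,X}_j$ be the probability that the copy of $k$ for cluster $X$ is in tier $j$. The *occupancy* of $k$ in $j$ is

$$\bar x^k_j=\max_{X\ni j}x^{k,X}_j.$$

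We take a maximum because one physical copy can serve every cluster that contains it.

**Algorithm 1 (Placement in the Virtual Plane).** Let $\delta=\theta y_{\min}/(4Z)$. In step $t$, do the following.

**Request:** For every cluster $X$ of object $k_t$ that contains $v_t$ but not the source, give its virtual copy a task charging $D_X$ to state $o$.

**Rent:** While some tier $j$ has $\sum_kz_k\bar x^k_j>(1+\epsilon)L_j$, perform a *rent round* at $j$. In this round, for each object $k$, choose one cluster attaining the maximum in $\bar x^k_j$. Give only that virtual copy a task charging $\delta z_k$ to state $j$.

Ties are broken by a fixed rule. The tasks depend on probabilities and never on sampled states. Each task sequence is therefore determined by the requests, and Lemma 1 applies to it.

### 4.3 Cost Analysis

Let $M$ be the total expected movement cost of all virtual copies. Let $F$ be the sum, over all request tasks, of $D_X$ times the probability that the copy is absent just before the task.

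**Lemma 2.** *Every rent loop terminates, and $M+F\le 44h\,\widehat{\mathrm{OPT}}/\theta$.*

*Proof.* See Appendix B. ∎

The proof rests on a cancellation. In a rent round at $j$, the charged copies owe more than $(1+\epsilon)\delta L_j$ in expectation. Trajectories that follow the offline policy owe at most $\delta L_j$, because each object is charged once. Rent thus drops out of the inequality of Lemma 1.

## 5 Data Plane

We now turn the probabilities into placements of whole objects. Sampling the virtual copies separately could use $h$ times the occupancy, so they must share physical copies. Sharing creates a second difficulty, since repairing the placement after a cheap virtual move might require an expensive write. We avoid this by letting cheaper tiers adapt to more expensive ones.

Each object draws, once and independently, a uniform label $\xi\in[0,1]$. For each object and tier, we maintain a subset of $[0,1]$ that does not depend on the labels. The tier stores the object exactly when $\xi$ lies in this subset. All sets are finite unions of intervals, and $|\cdot|$ denotes their measure. We again fix an object and omit its index.

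*Groups.* Partition the tiers of each cluster $U$ into *groups* according to the value $\max\{D_U,\hat w_j\}$. The common value in a group $A$ is its scale $\sigma(A)$. Groups of different clusters are considered distinct, and the groups of level 0 are single tiers. Each group $B$ below the top level lies in one group $A$ of the parent cluster. We call $B$ a child of $A$, and we have $\sigma(B)\le\sigma(A)\le\kappa\,\sigma(B)$.

For a group $A$ of $U$, let $A^>$ be the set of tiers of $U$ in groups of larger scale, and let $A^\ge=A\cup A^>$. Define

$$r(A)=\max_X\sum_{j\in A}x^X_j,\qquad \rho(A)=\max_X\sum_{j\in A^\ge}x^X_j.$$

Here $X$ ranges over those clusters, among $U$ and its ancestors, that have a virtual copy. An empty maximum is zero. Then $r(\{j\})=\bar x_j$ at level 0, and

$$r(A)\le\sum_{B\text{ child of }A}r(B),\qquad \rho(A)\le r(A)+\rho(A^+).\tag{2}$$

The first inequality applies above level 0. In the second, $A^+$ is the group of $U$ with the next larger scale, and $\rho(A^+)=0$ if there is none.

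*Invariants.* Each group has a set $O(A)$ of labels assigned by its parent and a set $P(A)$ of labels that it provides. Top-level groups have $O(A)=\emptyset$. Tier $j$ stores the object when $\xi\in P(\{j\})$, where $\{j\}$ is its level-0 group. For a set $T$ of tiers, put $Q(T)=\bigcup_{j\in T}P(\{j\})$. Put $E(A)=Q(A^>)$, the labels already stored in the more expensive tiers of the cluster. We maintain:

- **(I1)** $|O(A)|\le r(A)$ and $|P(A)|\le r(A)$.
- **(I2)** Above level 0, the sets $O(B)$ of the children of $A$ partition $P(A)$.
- **(I3)** $O(A)\subseteq P(A)\cup E(A)$ and $|P(A)\cup E(A)|\ge\rho(A)$.

All sets are initially empty. We decompose the effect of each task into *shifts*. A shift transfers probability $\mu$ of one virtual copy $X$ from state $a$ to state $b$, where $\mu$ is the probability of that move. Summed over all objects and shifts, $\mu\,d_X(a,b)$ equals $M$.

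**Algorithm 2 (Forwarding and Caching in the Data Plane).**

**Forwarding:** Serve the request along a shortest path from the nearest holder of the object, which is a tier or the source.

**Caching:** For each shift of the step, process the object's groups in decreasing order of scale, breaking ties by decreasing level. Primes denote values after the shift. At a group $A$ of cluster $U$:

1. Start $P'(A)$ as $O'(A)\setminus E'(A)$. Add just enough labels outside $E'(A)$ to obtain $|P'(A)\cup E'(A)|\ge\rho'(A)$. Take them first from $P(A)$, then from $E(A)$, and finally from the *reserve*.
2. If $A$ has children, let each child $B$ retain in $O'(B)$ as much of $O(B)\cap P'(A)$ as fits in measure $r'(B)$. Distribute the rest of $P'(A)$ among the children within the same limits.

If $a=o$, the reserve is $[0,1]$. Otherwise, let $W$ be the lowest cluster, among $U$ and its ancestors, that contains $a$. The reserve is then the set of labels stored in the tiers of $W$ before the shift.

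Whenever $\xi$ enters $P(\{j\})$, send the object to $j$ from the nearest vertex that has it.

**Lemma 3.** *Algorithm 2 is well defined. If it is followed without regard to capacities, its expected cost is $O(h^2)(M+F)$. At the end of each step, tier $j$ stores object $k$ with probability at most $\bar x^k_j$, independently across objects.*

*Proof.* See Appendix C. ∎

## 6 Trade-off Results

### 6.1 Capacity and Cost

**Theorem 1 (Competitive Ratio).** *For every instance of the model in Section 3 and every $\epsilon\in(0,1]$, there is a randomized online policy with competitive ratio*

$$O\big(\epsilon^{-1}\log^2 n\,\log^4(n\Delta)\big)$$

*that, at the end of every step, stores in each tier $j$ a total size of at most*

$$(1+\epsilon)L_j+O\big(Z\epsilon^{-1}\log(nLZ\Phi/\epsilon)\big).$$

*Proof.* Fix the ultrametrics. Let $Y$ be the total size that Algorithm 2 places in tier $j$ at the end of a given step. By Lemma 3 and the stopping rule for rent, $\mathbb E[Y]\le(1+\epsilon)L_j$. Independence and the inequality $(1+\epsilon)^{z/Z}\le1+\epsilon z/Z$ give

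$$\mathbb E\big[(1+\epsilon)^{Y/Z}\big]\le e^{\epsilon(1+\epsilon)L_j/Z}.$$

Since $(1+\epsilon)\ln(1+\epsilon)\ge\epsilon$, Markov's inequality yields

$$\Pr\big[Y>(1+\epsilon)^2L_j+gZ\big]\le(1+\epsilon)^{-g}.$$

Call a step *bad* if this event occurs at some tier.

Our policy simulates Algorithm 2. If neither step $t-1$ nor step $t$ is bad, it performs the simulated actions in step $t$. Otherwise, it serves the request from the source. It then ends the step with empty tiers if $t$ is bad, and fetches the whole simulated placement from the sources if $t$ is not bad. It therefore respects the capacities $(1+\epsilon)^2L_j+gZ$.

An exceptional step costs at most $(1+4L+ngZ)\,np_{\max}$, and each step is exceptional with probability at most $2n(1+\epsilon)^{-g}$. For a suitable $g=O(\epsilon^{-1}\log(nLZ\Phi/\epsilon))$, the product of these quantities is at most $y_{\min}$. The offline policy pays at least $y_{\min}$ in every step, so exceptional steps add at most $\mathrm{OPT}$ in expectation.

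By Lemmas 2 and 3, the other steps have expected cost $O(h^3/\theta)\,\widehat{\mathrm{OPT}}$. Averaging over the ultrametrics with (1) gives $O(\epsilon^{-1}h^4\log^2n)\,\mathrm{OPT}$. Finally, replace $\epsilon$ by $\epsilon/3$. ∎

Suppose every $L_j$ exceeds a sufficiently large constant times $Z\epsilon^{-2}\log(nLZ\Phi/\epsilon)$. Applying the theorem with $\epsilon/2$ then shows that capacities $(1+\epsilon)L_j$ suffice. The factor $1/\epsilon$ in the ratio remains necessary however large the tiers are.

**Theorem 2 (Lower Bound).** *For every $\epsilon\in(0,1/32]$, there are instances with arbitrarily large capacities on which every randomized online policy with capacities $(1+\epsilon)L_j$ has competitive ratio $\Omega(1/\epsilon)$. This holds even if an additive constant is allowed. The instances have one requesting node, one source, two tiers, unit-size objects, and integer prices of at most $\epsilon^{-4}$.*

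*Proof.* See Appendix D. ∎

For large capacities, the optimal ratio on these instances is thus between $\Omega(\epsilon^{-1})$ and $O(\epsilon^{-1}\log^4(1/\epsilon))$.

### 6.2 Throughput and Penalty

We now replace prices with rate constraints. Time is slotted, and each slot contains finitely many steps. Edge $e$ has rate $C_e>0$, in size units per slot. On the edge of a tier, this rate is shared by all objects and by reads and writes. Admitting $k$ to $j$ incurs a penalty $c^k_j\in[0,c_{\max}]$, and the network has a penalty budget $\Pi>0$ per slot.

The edges and the budget form $q=|\mathcal E|+1$ *resources*. The *usage* of a resource is the traffic or penalty placed on it, divided by its rate or budget. We divide time into epochs of $H$ slots, where

$$H\ge H_0=L\max\{1/C_{\min},\,c_{\max}/\Pi\}.$$

**Theorem 3 (Throughput and Penalty Bounds).** *Suppose that some offline policy with capacities $L_j$ has usage at most $H$ on every resource in every epoch. For every $\epsilon\in(0,1]$, there is a randomized online policy, given $H$, whose expected usage of every resource in every interval of $\tau$ slots is at most*

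$$O\big(\epsilon^{-1}\log^2n\,\log^4(nC_{\max}/C_{\min})\big)\cdot(\tau+q^2H).$$

*It needs the capacities of Theorem 1, with $\Phi$ replaced by $2qZC_{\max}H_0$.*

*Proof.* See Appendix E. ∎

The usage includes all traffic needed to fill caches and migrate objects. The theorem bounds the load offered to each resource and does not model the scheduling of individual packets.

## 7 Conclusion and Future Work

We showed that, in undirected networks with read-only objects and large tiers, a fixed fraction of spare capacity gives a polylogarithmic competitive ratio under arbitrary admission costs. The guarantee holds in the data plane and covers unequal object sizes. In the worst case, the ratio is inversely proportional to the spare fraction, up to polylogarithmic factors.

Two directions remain. First, our policy is centralized, we have not bounded its running time, and the initialization in Lemma 1 is obtained by an existence argument. An efficient distributed version would be needed for deployment. Second, our additive capacity term matters for small tiers, and the best trade-off in that regime is not determined here.

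## A Proof of Lemma 1

The case of one state is trivial. Otherwise we use Theorem 1.1 of [6]. On every ultrametric with at most $n$ states, and from any start state, it provides a randomized online algorithm with

$$\mathbb E[\mathrm{Serv}]\le\mathrm{opt}+\beta,\qquad \mathbb E[\mathrm{Move}]\le c\log_2n\cdot\mathrm{opt}+\beta.$$

Here $\mathrm{opt}$ is the least offline sum of charges and movement, and $\beta$ does not depend on the tasks. Hence $\mathbb E[\mathrm{Serv}+\theta\,\mathrm{Move}]\le(1+\epsilon)\,\mathrm{opt}+2\beta$. We remove the additive term by first running this algorithm on a fictitious prefix.

For a task sequence $\pi$, let $\mathrm{opt}^\circ(\pi)$ be the least cost of a trajectory that starts at $o$ and returns there at the end. This quantity is subadditive under concatenation, and it satisfies $\mathrm{opt}\le\mathrm{opt}^\circ\le\mathrm{Serv}^*+2\,\mathrm{Move}^*$. Let $\ell(\pi)$ be the expected distance from $o$ of the algorithm's state after $\pi$, and define

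$$G(\pi)=\mathbb E[\mathrm{Serv}+\theta\,\mathrm{Move}]+\theta\ell(\pi)-(1+\epsilon)\,\mathrm{opt}^\circ(\pi).$$

The function $G$ is bounded above. Choose $\pi_1$ with $G(\pi_1)\ge\sup G-\eta$. Form $\pi_0$ by appending a task that charges $2\theta$ times the diameter to every state except $o$.

This task does not increase $\mathrm{opt}^\circ$. By the triangle inequality, it does not decrease $\mathbb E[\mathrm{Move}]+\ell$. Its expected charge is at least $2\theta\ell(\pi_0)$. Thus, for every $\pi$,

$$G(\pi_0\pi)\le G(\pi_1)+\eta\le G(\pi_0)-2\theta\ell(\pi_0)+\eta.$$

Let $K$ be the expectation of $\mathrm{Serv}+\theta\,\mathrm{Move}$ on the part $\pi$ of $\pi_0\pi$. Subadditivity gives

$$G(\pi_0\pi)-G(\pi_0)\ge K-\theta\ell(\pi_0)-(1+\epsilon)\,\mathrm{opt}^\circ(\pi).$$

Combining the two displays, we get $K+\theta\ell(\pi_0)\le(1+\epsilon)\,\mathrm{opt}^\circ(\pi)+\eta$.

Our algorithm starts at $o$ and simulates the run on $\pi_0\pi$. Whenever its own state is charged, it moves to the state that the simulation takes for that task. It pays a charge only if the simulation does. By the triangle inequality, its expected movement is at most $\ell(\pi_0)$ plus that of the simulation on $\pi$. ∎

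## B Proof of Lemma 2

*The basic inequality.* Let $R$ be the sum, over rent tasks, of the charge times the probability that the copy is in the charged state just before the task. Let $S$ be the expected charge paid on request tasks.

A copy whose state is charged rent either pays it or moves a distance of at least $y_{\min}/2\ge2\delta z_k/\theta$. So $R$ is at most the expected rent paid plus $\theta M/2$. Summing Lemma 1 over all virtual copies gives

$$R+S+\tfrac\theta2M\le(1+\epsilon)(R^*+S^*+2M^*)+y_{\min}.\tag{3}$$

Here $R^*$, $S^*$ and $M^*$ are the total rent, request charges and movement of any family of comparison trajectories. The inequality holds after any finite number of tasks.

*Termination.* Trajectories that stay at $o$ have $R^*=M^*=0$. Thus (3) bounds $R$ in terms of the requests received so far. A rent round at $j$ increases $R$ by more than $(1+\epsilon)\delta L_j$, so each loop terminates.

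*Comparison trajectories.* Fix a virtual copy $(k,X)$. We define a state $j(t)$ for each step, working backwards from the last step. It will be a tier of $X$ in which the offline policy stores $k$ at the end of step $t$, or $o$ if there is none. At the last step, choose any such state.

Suppose $j(t)$ is a tier. Consider the chain of transfers in step $t$ that brought $k$ there, taking the empty chain if $k$ was already stored there. If the chain lies inside $X$, it starts at a tier that stored $k$ at the end of step $t-1$, because the source is outside $X$. We let $j(t-1)$ be that tier. In all other cases, we choose any admissible $j(t-1)$ and route the move to $j(t)$ through $o$. Note that $j(0)=o$.

The trajectory occupies $j(t-1)$ for the request task of step $t$, and $j(t)$ for the rent tasks of that step.

*Rent.* In a rent round at $j$, each object is charged through one virtual copy. The corresponding trajectory pays only if the offline policy stores that object in $j$ at the end of the step. The round therefore adds at most $\delta L_j$ to $R^*$. It follows that $(1+\epsilon)R^*\le R$.

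*Other costs.* Let $N_X$ be the number of offline transfers of $k$ that enter $X$. A request charge is paid only in a step containing such a transfer. The request charges of this trajectory thus total at most $D_XN_X$.

Each move out of $o$ is also matched by an entering transfer, and moves into $o$ do not outnumber moves out of it. Each arrival at a tier is matched by an offline admission there, and each departure follows an arrival. For a direct move between tiers, the distance in $u$ is at most the length of the chain in $u$. The movement of the trajectory is therefore at most

$$2D_XN_X+\sum_{\text{transfers of }k\text{ inside }X}u(e)+2\sum_{\text{admissions of }k\text{ in }X}\hat w_j.$$

A transfer entering $X$ has $u(e)>D_X$, and the destination of each transfer lies in $h$ clusters. Summing over virtual copies gives $S^*+2M^*\le5h\,\widehat{\mathrm{OPT}}$.

Inequality (3) now gives $S+\theta M/2\le10h\,\widehat{\mathrm{OPT}}+y_{\min}$. Leaving $o$ costs at least $D_X$, so $F\le S+M$. For a nonempty sequence we have $y_{\min}\le\widehat{\mathrm{OPT}}$. Hence $M+F\le S+2M\le44h\,\widehat{\mathrm{OPT}}/\theta$. ∎

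## C Proof of Lemma 3

*Coverage.* We first show that the invariants imply

$$P(A)\subseteq Q(A^\ge),\qquad |Q(A^\ge)|\ge\rho(A).\tag{4}$$

The inclusion holds at level 0 by definition. For a child $B$ of $A$, we have $B^\ge\subseteq A^\ge$. By (I3) and induction,

$$O(B)\subseteq P(B)\cup E(B)\subseteq Q(B^\ge)\subseteq Q(A^\ge).$$

Then (I2) gives the inclusion for $A$, and (I3) gives the inequality.

Apply (4) to the group of smallest scale in a cluster $U$. For every virtual copy $X$ at or above $U$, we obtain

$$|Q(\mathcal J\cap U)|\ge\sum_{j\in\mathcal J\cap U}x^X_j.\tag{5}$$

*The update is well defined.* Assume the invariants before a shift, and consider the groups in processing order. The parent of $A$ precedes $A$, so $O'(A)$ is known and has measure at most $r'(A)$.

Every tier $j\in A^>$ has $\hat w_j>\sigma(A)$, so its level-0 group has been processed and $E'(A)$ is known. If $A^+$ exists, it and all its descendants have scale $\sigma(A^+)>\sigma(A)$. They already satisfy the new invariants, so the proof of (4) gives $|E'(A)|\ge\rho'(A^+)$.

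If $\rho'(A)\le\rho(A)$, the labels in $P(A)\cup E(A)$ suffice for part 1 of the update. Otherwise, the shifted copy $X$ attains the maximum defining $\rho'(A)$, and $b\in A^\ge$. We claim that the reserve then has measure at least $\rho'(A)$. This is clear if $a=o$. If $a$ is a tier, then $W$ lies at or below $X$ and contains both $a$ and $b$. The shift preserves the probability that the copy is in $W$, so the claim follows from (5) before the shift.

Part 1 can therefore be completed. It uses reserve labels of measure at most $(\rho'(A)-\rho(A))^+$. By (2),

$$|P'(A)|=\max\{|O'(A)\setminus E'(A)|,\ \rho'(A)-|E'(A)|\}\le r'(A).$$

The first inequality of (2) shows that part 2 can also be completed. The invariants are preserved. The occupancy claim follows from (I1) and the independence of the labels.

*Forwarding cost.* Let $X$ be the highest cluster that contains the requester but no holder of the object. Delivery costs at most $\kappa D_X$. By (5), the probability that a cluster without the source contains no holder is at most the probability that its virtual copy is absent. The expected forwarding cost is therefore at most $\kappa F$.

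*Tracing admissions.* Consider a shift of probability $\mu$ from $a$ to $b$, and put $\lambda=d_X(a,b)$. A label is *new* at $A$ if it lies in $P'(A)\setminus P(A)$. We distinguish three kinds of *events* at $A$:

- A *loss* is a label in $E(A)\setminus E'(A)$.
- A *draw* is a label taken from the reserve.
- A *release* is a label of $O(B)\cap P'(A)$ that a child $B$ cannot retain. The labels released by $B$ have measure at most $(r(B)-r'(B))^+$.

Suppose a new label at $A$ is neither a loss nor a draw. By part 1 and (I3), it lies in $O'(A)\setminus O(A)$. By (I2), it is then either new at the parent or a release there.

Moving upward, we trace each admission to a tier $j$ back to an event with the same label at a group containing $j$. The sets $O'$ of siblings are disjoint, so a label follows a single path downward. Each event therefore accounts for at most one admission.

We price an admission to $j$ at its transfer distance plus $\hat w_j$. Let $A$ be the group of its event and $U$ the cluster of $A$, so that $\hat w_j\le\sigma(A)$. For a loss or a release, the label was stored in $U$ before the shift, by the definition of $E(A)$ or by (4). The admission then costs at most $D_U+\hat w_j\le2\sigma(A)$.

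*A shift changes $r$ and $\rho$ only at scales up to $\lambda$.* The values $r(A)$ and $\rho(A)$ change by at most $\mu$. If either changes, then $U$ is at or below $X$, and one of the sets $A$ and $A^\ge$ contains exactly one of $a$ and $b$. Call that tier $i$. Then $\sigma(A)\le\max\{D_U,\hat w_i\}$, and $\hat w_i\le\lambda$.

Suppose $D_U>\lambda$. Then neither state is $o$, since otherwise $\lambda\ge D_X\ge D_U$. Both tiers lie in $U$ and have $\hat w<D_U$, so they belong to the same group. This is a contradiction. Hence

$$D_U\le\sigma(A)\le\lambda.\tag{6}$$

The groups whose values change belong to at most $2h$ clusters, namely those containing $a$ or $b$. Within one cluster, their scales are distinct and sum to at most $2\lambda$.

*Releases.* A label released by $B$ costs at most $2\kappa\,\sigma(B)$. The expected cost of all releases in the shift is thus at most $8h\kappa\mu\lambda$.

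*Draws.* If $a=o$, the shift belongs to a request task, because a virtual copy moves only when its state is charged. The requester lies in $X$ and has already received the object, so the transfer distance is at most $D_X\le\lambda$. If $a$ is a tier, a drawn label was stored in $W$. Since $b\in U$, the transfer distance is at most $D_W\le\max\{D_U,u(a,b)\}\le\lambda$.

By (6), each draw therefore costs at most $2\lambda$. A cluster has at most $h$ groups of scale at most $D_{h-1}$. In a group of larger scale, a draw costs at most $2\sigma(A)$, because no distance exceeds $D_{h-1}$. The expected cost of all draws in the shift is thus at most $2h(2h+4)\mu\lambda$.

*Losses.* A loss at $A$ requires the removal of that label from some tier $j\in A^>$, to which we charge it. The groups $A$ with $j\in A^>$ lie in at most $h$ clusters. Within each cluster, their scales are distinct and at most $\hat w_j/\kappa$. One removal is therefore charged at most

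$$\frac{2h\,\hat w_j}{\kappa-1}=\frac{\hat w_j}{2}.$$

Tiers start empty, so each removal can be matched to a distinct earlier admission of the same label to the same tier. That admission was priced at $\hat w_j$ or more.

Let $\Gamma$ be the expected total price of all admissions. It is finite because there are finitely many shifts. Summing over shifts and objects gives $\Gamma\le O(h^2)M+\Gamma/2$, so $\Gamma=O(h^2)M$. Adding the forwarding cost completes the proof. ∎

## D Proof of Theorem 2

The construction uses the familiar difficulty of distinguishing two slightly biased coins. Put $m=\lfloor1/(32\epsilon)\rfloor$, $\gamma=1/(8m)$ and $T=m^2$, so that $4\epsilon\le\gamma\le1/8$. Take $N$ objects, where $N\ge T^2$ is any multiple of $16m$.

The link from the source to the requesting node has price $T$. Both tiers are attached to the requesting node by edges of price 1. Their capacities and admission costs are

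$$L_1=\frac N4-\frac{\gamma N}2,\quad w_1=0,\qquad L_2=\frac N2,\quad w_2=T^2.$$

The request sequence consists of independent *phases*. At the start of a phase, each object receives an independent, uniform, hidden sign $s_k\in\{-1,1\}$. A phase has $T$ *rounds*. In each round, a set $R$ includes each object $k$ independently with probability $\frac12+\gamma s_k$. The round consists of $T$ passes, each of which requests every member of $R$ once.

*Offline cost.* For each phase, fill tier 2 with as many positive objects as fit. For each round, fill tier 1 with as many negative members of $R$ as fit. Serve all other requests from the source.

The number of positive objects is binomial with mean $L_2$. The number of negative members of $R$ is binomial with mean $L_1$. Each has standard deviation at most $\sqrt N/2$, so the expected number of members of $R$ left uncached is at most $\sqrt N$. The expected cost of a phase is at most

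$$\frac N2(T^2+T+1)+T\Big(\frac N4(T+1)+NT+\sqrt N\,T^2\Big)\le4NT^2.$$

*Online cost.* Let $Y$ be the content of tier 2 at the start of a round. Let $\mathcal F$ consist of all earlier rounds and the policy's random choices.

The relative entropy between coins with biases $\frac12+\gamma$ and $\frac12-\gamma$ is at most $4\gamma^2/(\frac14-\gamma^2)\le32\gamma^2$. By Pinsker's inequality, the total variation distance between at most $T$ tosses of the two coins is at most $4\gamma\sqrt T=\frac12$. The expected positive part of $\mathbb E[s_k\mid\mathcal F]$ is half the total variation distance between the two laws of that object's history in the phase. It is therefore at most $\frac14$. Since $\mathcal F$ determines $Y$,

$$\mathbb E|R\cap Y|=\mathbb E\sum_{k\in Y}\Big(\frac12+\gamma\,\mathbb E[s_k\mid\mathcal F]\Big)\le\frac{(1+\epsilon)N}4+\frac{\gamma N}4.$$

Define the deficit $B=|R\setminus Y|-(1+\epsilon)L_1$. As $\mathbb E|R|=N/2$,

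$$\mathbb E[B]\ge\frac{\gamma N}4-\frac{\epsilon N}2\ge\frac{\gamma N}8.$$

Suppose the policy makes $a$ admissions to tier 2 during the round. At the start of every pass, at least $B-a$ members of $R$ are in neither tier. Each of them must cross the source link during that pass. The round therefore costs at least $aT^2+T^2(B-a)^+\ge T^2B$.

A phase has expected online cost at least $T^3\gamma N/8=mNT^2/64$. Taking arbitrarily many phases removes any additive constant, so the competitive ratio is at least $m/256=\Omega(1/\epsilon)$. ∎

## E Proof of Theorem 3

We use a standard quadratic Lyapunov argument [14] across epochs. Keep a virtual backlog $V_r$ for each resource $r$, initially zero. At the start of an epoch, set

$$\pi_r=\frac12\Big(\frac{V_r}{\|V\|_1}+\frac1q\Big),$$

or $\pi_r=1/q$ if $V=0$. Let resource 0 be the penalty budget. Discard the cache contents and run the policy of Theorem 1 with

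$$y^k_e=\frac{z_k\pi_e}{C_e},\qquad w^k_j=\frac{\pi_0c^k_j}{\Pi}.$$

At these prices, the cost of any policy is the $\pi$-weighted sum of its usages. We also have $\Delta\le2qC_{\max}/C_{\min}$ and $\Phi\le2qZC_{\max}H_0$. Let $\alpha$ be the ratio in Theorem 1 for this bound on $\Delta$. Since $q\le n^2$, it has the order claimed in the theorem.

Within an epoch, the offline policy can be imitated from empty tiers by first fetching its placement from the sources. This adds at most $H_0$ to each usage, so the optimal cost of the epoch is at most $2H$.

Let $U_r$ be our expected usage of resource $r$ in the epoch, and put $A=2\alpha H$. Theorem 1 gives $\sum_r\pi_rU_r\le A$, and hence

$$\sum_rV_rU_r\le2A\|V\|_1,\qquad \|U\|_1\le2qA.$$

At the end of the epoch, update $V'_r=(V_r+U_r-3A)^+$. The expectations $U_r$ are determined by the requests already seen. The update is therefore online, and the prices do not depend on the random choices. Squaring and summing gives

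$$\|V'\|_2^2\le\|V\|_2^2-2A\|V\|_1+13q^2A^2.$$

Thus $\|V\|_2$ does not increase when it is at least $7q^2A$. In any epoch it increases by at most $\|U\|_2\le2qA$. It follows that $\|V\|_2\le9q^2A$ at all times.

Since $U_r\le3A+V'_r-V_r$, the expected usage over $i$ consecutive epochs is at most $3Ai+9q^2A$. An interval of $\tau$ slots meets at most $\tau/H+2$ epochs. Its expected usage is therefore at most $30\alpha(\tau+q^2H)$. ∎
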